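# Classical access structures of a quantum code in several bases, and perfect non-local quantum computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheme that shares a quantum secret also shares a classical secret in each orthonormal basis, and the qualified sets depend on the basis. In this paper, we determine which qualified sets can be demanded for several bases at once, when shares are finite-dimensional and no error is allowed. For every secret dimension and every number of participants, a scheme exists if and only if two conditions hold. Sets demanded for different bases must intersect, and the bases for which two disjoint sets are demanded must have algebraic coordinates after one common unitary transformation.

We then prescribe the exact information of every set by an operator algebra. We obtain a necessary and sufficient condition when every intermediate set learns a basis measurement, when no intermediate set contains another, or when there are at most three participants.

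Our construction also shows that a bipartite unitary has a perfect non-local implementation with finite-dimensional resources if and only if it has algebraic entries up to local unitaries. This answers a question of Folkertsma, Grinko, Muuss and Speelman. The results concern existence, and we claim no efficient bound on shares or entanglement.

## 1 Introduction

In secret sharing [1], a dealer encodes a secret into *shares* and hands one share to each participant. A set of participants is *qualified* if its shares determine the secret, *forbidden* if they reveal nothing, and *intermediate* otherwise. Schemes with intermediate sets are called *ramp* schemes.

Schemes for quantum secrets were constructed in [2], and their ramp versions were studied in [3]. Without intermediate sets, the existence problem was settled by Gottesman [4] and Smith [5]: monotonicity and the no-cloning theorem are the only restrictions. With intermediate sets, one also has to say what each of them learns. For a given stabilizer code, this information was described by Gheorghiu [6].

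Matsumoto [7] fixed a stabilizer basis of a stabilizer code, used the basis vectors as classical secrets, and determined the resulting *classical access structure*. He observed that one code can have different classical access structures in different bases [7, Example 6]. Unlike a quantum secret, a classical secret can be read by two disjoint sets. This raises a converse question. Given several bases and a family of sets for each, is there one code, not necessarily a stabilizer code, in which every set can read its basis?

This question is tied to non-local quantum computation, where separated parties apply a joint unitary by using entanglement and one simultaneous round of messages. Every unitary can be implemented approximately [8–10]. Exact protocols with finite entanglement are known for special families, notably Clifford+$T$ circuits [11]. Folkertsma, Grinko, Muuss and Speelman [12] recently proved that almost every unitary has no exact finite-dimensional protocol, and that a controlled-phase gate can have one only if its phase $e^{i\theta}$ is algebraic. They asked whether this condition is sufficient, which unitaries are exactly implementable, and whether the answer depends on the messages being classical or quantum.

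In this paper, we answer both the question on secret sharing and these three questions. Notations are fixed in Sect. 2. Section 3 gives the necessary and sufficient condition for several bases. Section 4 adds secrecy and prescribes the information of intermediate sets, in the three cases listed in the abstract. Section 5 contains the main construction, an exact non-local implementation of every isometry with algebraic entries. Section 6 translates it into secret sharing, and Sect. 7 states what remains open.

## 2 Notations

All Hilbert spaces are finite-dimensional and have fixed orthonormal bases. The secret space is $H=\mathbf C^d$ with $d\ge2$, and $L(H)$ is the set of its operators. An *algebra* is a $*$-subalgebra $\mathcal M\subseteq L(H)$ containing $I$. Its commutant is $\mathcal M'$. The Hilbert–Schmidt orthogonal projection $E_{\mathcal M}$ onto $\mathcal M$ is a quantum channel.

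A *basis* $\mathcal B$ is an orthonormal basis of $H$, up to phases and order. The operators diagonal in $\mathcal B$ form an algebra $\operatorname{diag}(\mathcal B)$, which equals its own commutant.

A *scheme* is a channel $\mathcal E$ from $H$ to $H_1\otimes\cdots\otimes H_n$, where $H_i$ is the share of participant $i$. For $A\subseteq\{1,\ldots,n\}$, we write $\overline A$ for its complement and put $\mathcal E_A=\operatorname{Tr}_{\overline A}\circ\mathcal E$.

**Definition 1** As in [7], $A$ is *$c$-qualified for $\mathcal B$* if the states $\mathcal E_A(|b\rangle\langle b|)$, $b\in\mathcal B$, have mutually orthogonal supports. We say that $A$

- *recovers* $\mathcal M$ if $\mathcal D\circ\mathcal E_A=E_{\mathcal M}$ for some channel $\mathcal D$,
- *learns at most* $\mathcal M$ if $\mathcal E_A=\mathcal E_A\circ E_{\mathcal M}$, equivalently, if the adjoint $\mathcal E_A^*$ takes values in $\mathcal M$, and
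- *learns exactly* $\mathcal M$ if both conditions hold.

Thus $A$ is qualified for the quantum secret when it recovers $L(H)$, and forbidden when it learns at most $\mathbf CI$.

Also, $A$ is $c$-qualified for $\mathcal B$ if and only if it recovers $\operatorname{diag}(\mathcal B)$. Indeed, if a measurement $\{P_b\}$ identifies $b$ with certainty, then $\mathcal E_A^*(P_b)\ge|b\rangle\langle b|$. Both sides sum to $I$, so equality holds. The converse is immediate.

We use two known results.

**Proposition 2** [13,14] *For an isometry $V:H\to K\otimes K'$ and an algebra $\mathcal M$, the following are equivalent.*

1. *$K$ recovers $\mathcal M$.*
2. *$K'$ learns at most $\mathcal M'$, that is, $V^\dagger(I\otimes O)V\in\mathcal M'$ for all $O\in L(K')$.*
3. *For each $a\in\mathcal M$ there is $\tilde a\in L(K)$ with $(\tilde a\otimes I)V=Va$ and $(\tilde a^\dagger\otimes I)V=Va^\dagger$.*

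In particular, if one set recovers $\mathcal M$, then every set disjoint from it learns at most $\mathcal M'$. Algebras recovered by disjoint sets commute.

**Proposition 3** [4, Theorem 8], [5] *For every family of nonempty, pairwise intersecting sets, there is a scheme in which each member of the family recovers $L(H)$.*

**Definition 4** A matrix is *algebraic* if its entries are algebraic numbers. An algebra $\mathcal M$ is *algebraic* if it is spanned by algebraic matrices, equivalently, if $E_{\mathcal M}$ is an algebraic matrix. Algebras $\mathcal M_j$ are *jointly algebraic* if there is one unitary $g$ such that every $g\mathcal M_jg^\dagger$ is algebraic. Bases are jointly algebraic if their diagonal algebras are.

For bases, this means that one unitary gives all basis vectors algebraic coordinates, after a choice of phases. For a qubit, it means that the inner products of the Bloch vectors are algebraic. The commutant of an algebraic algebra is algebraic.

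We repeatedly use the *transfer principle* for real closed fields [15]. Consider a finite system of polynomial equations with algebraic coefficients, in complex unknowns and their conjugates. If it has a solution, then it has a solution in algebraic numbers.

**Example 5** Let $0<k<N$ be integers. For $t\in\mathbf Z/N\mathbf Z$, consider the state of four shares
$$|\bar t\rangle=N^{-1/2}\sum_a|a,\ t-a,\ a,\ t-a\rangle .$$
Encode $|0\rangle$ as the uniform superposition of $|\bar t\rangle$ over $0\le t<k$, and $|1\rangle$ as that over $k\le t<N$. Each of $\{1,2\}$ and $\{3,4\}$ can measure $t$, so it is $c$-qualified for $\{|0\rangle,|1\rangle\}$.

Each of $\{1,3\}$ and $\{2,4\}$ can apply the shift $|\bar t\rangle\mapsto|\overline{t+1}\rangle$ and test whether its eigenvalue is $1$. So it is $c$-qualified for the basis containing $\sqrt{k/N}\,|0\rangle+\sqrt{1-k/N}\,|1\rangle$. Hence every rational overlap between two bases of a qubit is possible.

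## 3 Necessary and sufficient condition on classically qualified sets in several bases

**Theorem 6** *Let $\mathcal B_1,\ldots,\mathcal B_r$ be distinct bases, and let $\Gamma_1,\ldots,\Gamma_r$ be families of nonempty subsets of $\{1,\ldots,n\}$. There is a scheme in which, for every $j$, every member of $\Gamma_j$ is $c$-qualified for $\mathcal B_j$ if and only if*

1. *for $j\ne k$, every member of $\Gamma_j$ meets every member of $\Gamma_k$, and*
2. *the bases $\mathcal B_j$ for which $\Gamma_j$ contains two disjoint sets are jointly algebraic.*

An example and two propositions precede the proof.

**Example 7** Let $d=2$, $\Gamma_1=\{\{1,2\},\{3,4\}\}$ and $\Gamma_2=\{\{1,3\},\{2,4\}\}$. Let $\tau=|\langle b_1|b_2\rangle|^2\in(0,1)$ with $b_j\in\mathcal B_j$. A scheme exists for $\tau=2^{-1/3}$. None exists for $\tau=1/\pi$, whatever the finite dimensions of the shares are. If $\{2,4\}$ is removed from $\Gamma_2$, then every $\tau$ is possible.

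A *requirement* is a finite list of pairs $(A,\mathcal M)$, each consisting of a nonempty set and an algebra. It is *feasible* if there is a scheme in which each listed set recovers its algebra. Such a scheme can be taken isometric, by giving the environment to any participant.

**Proposition 8** *If sets $A_1,\ldots,A_r$ learn exactly $\mathcal M_1,\ldots,\mathcal M_r$ in one scheme, then these algebras are jointly algebraic.*

**Proposition 9** *Let $\mathcal R_1$ and $\mathcal R_2$ be feasible requirements whose algebras are all algebraic. If every set in $\mathcal R_1$ meets every set in $\mathcal R_2$, then $\mathcal R_1\cup\mathcal R_2$ is feasible.*

Proposition 9 is the main step. It is proved in Sect. 6.

**Proof** (Theorem 6) Suppose that a scheme exists. Diagonal algebras of distinct bases do not commute, which gives Condition 1. If two disjoint sets recover $\operatorname{diag}(\mathcal B_j)$, then each learns exactly this algebra by Proposition 2. Proposition 8 gives Condition 2.

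Conversely, assume both conditions, and let $J$ be the set of indices in Condition 2. After a unitary transformation of $H$, the algebras $\operatorname{diag}(\mathcal B_j)$, $j\in J$, are algebraic.

For $j\in J$, the requirement $\{(A,\operatorname{diag}(\mathcal B_j)):A\in\Gamma_j\}$ is met by the encoding $|b\rangle\mapsto|b\rangle^{\otimes n}$, $b\in\mathcal B_j$. For $j\notin J$, the stronger requirement $\{(A,L(H)):A\in\Gamma_j\}$ is feasible by Proposition 3. By Condition 1, we can combine these requirements one at a time with Proposition 9. □

**Proof** (Proposition 8) Let $\partial$ be a derivation of the field $\mathbf R$, that is, an additive map satisfying the Leibniz rule. Extend it to $\mathbf C$ by $\partial i=0$, and apply it entrywise to matrices, using product bases on tensor products. It commutes with taking adjoints.

Let $V$ be an isometric dilation of the scheme, and put $\Omega=V^\dagger\partial V$. From $V^\dagger V=I$ we get $\Omega^\dagger=-\Omega$. Define
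$$\nabla a=\partial a+[\Omega,a].$$

Let $a\in\mathcal M_j$. Take $\tilde a$ acting on $A_j$ as in Proposition 2, so that $a=V^\dagger\tilde aV$. The Leibniz rule gives
$$\partial a=-\Omega a+V^\dagger(\partial\tilde a)V+a\Omega .$$
The operator $\partial\tilde a$ also acts only on $A_j$, and $A_j$ learns at most $\mathcal M_j$. Therefore $\nabla a=V^\dagger(\partial\tilde a)V\in\mathcal M_j$.

The Hilbert–Schmidt inner product satisfies $\partial\langle a,b\rangle=\langle\nabla a,b\rangle+\langle a,\nabla b\rangle$. So the additive map $\nabla$ also preserves $\mathcal M_j^\perp$, and hence commutes with $E_j=E_{\mathcal M_j}$. Regarding $E_j$ as a $d^2\times d^2$ matrix, we obtain
$$\partial E_j=[E_j,\operatorname{ad}\Omega]\qquad(j=1,\ldots,r).\tag{1}$$
Thus $(\partial E_1,\ldots,\partial E_r)$ is tangent to the orbit of $E=(E_1,\ldots,E_r)$ under simultaneous conjugation by the unitary group of $H$.

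Let $f$ be an invariant polynomial with rational coefficients in the real and imaginary parts of the entries of such tuples. By Eq. (1) and the chain rule, $\partial(f(E))=0$. This holds for every derivation. Each transcendental real number $t$ admits a derivation with $\partial t=1$, as one sees by including $t$ in a transcendence basis. Hence $f(E)$ is algebraic.

Invariant real polynomials separate the orbits of a compact group. Here they are spanned by the rational ones, because invariance under the connected unitary group is expressed through its Lie algebra by linear equations with rational coefficients. So the orbit of $E$ is defined by the equations $f(\,\cdot\,)=f(E)$, and finitely many suffice by the Hilbert basis theorem. The transfer principle gives an algebraic point on this orbit. □

**Remark 10** Proposition 8 is the counterpart for secret sharing of the rigidity that Folkertsma et al. [12] found for non-local computation. The principal new part of Theorem 6 is its sufficiency.

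## 4 Information possessed by intermediate sets

Theorem 6 imposes no secrecy. We now specify what every set learns.

A *pattern* assigns an algebra $\mathcal M_A$ to each $A\subseteq\{1,\ldots,n\}$, with $\mathcal M_\emptyset=\mathbf CI$. The set $A$ is *intermediate* if $\mathcal M_A$ is neither $\mathbf CI$ nor $L(H)$. A scheme *realizes* the pattern if every $A$ learns exactly $\mathcal M_A$.

**Theorem 11** *Every realizable pattern satisfies the following conditions.*

1. *If $A\subseteq B$, then $\mathcal M_A\subseteq\mathcal M_B$.*
2. *If $A\cap B=\emptyset$, then $\mathcal M_A$ and $\mathcal M_B$ commute.*
3. *The algebras $\mathcal M_A$ are jointly algebraic.*

*These conditions are also sufficient in each of the following cases.*

- *(a) The algebra of each intermediate set is the diagonal algebra of some basis. This always holds for $d=2$.*
- *(b) No intermediate set properly contains another.*
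- *(c) $n\le3$.*

**Example 12** Let three participants share a qubit. Demand that $\{1,2,3\}$ recovers it, that $\{1,2\}$ and $\{1,3\}$ learn exactly its measurements in two given bases, and that all other sets are forbidden. This is possible if and only if the overlap $\tau$ of the two bases is algebraic.

For the proof, assume Conditions 1–3 and make all $\mathcal M_A$ algebraic by a unitary transformation. Add a participant $0$, and put
$$\mathcal M_{\overline A\cup\{0\}}=\mathcal M_A'\qquad(A\subseteq\{1,\ldots,n\}).\tag{2}$$
The extended pattern on $\{0,\ldots,n\}$ is algebraic, and it again satisfies Conditions 1 and 2.

**Lemma 13** *Partition $\{0,\ldots,n\}$ into at most four blocks. The requirement consisting of $(S,\mathcal M_S)$, for all nonempty unions $S$ of blocks, is feasible.*

**Proof** By giving a share to only one member of each block, we may regard the blocks as participants.

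First consider the sets of size at least two. Two such sets are disjoint only if they are complementary pairs among four participants. For such a pair, write
$$H=\bigoplus_tK_t\otimes K_t',\qquad \mathcal M_S=\bigoplus_tL(K_t)\otimes I .$$
Embed $H$ into $(\bigoplus_tK_t)\otimes(\bigoplus_tK_t')$. Give the first factor to a member of $S$ and the second to a member of its complement. This meets the requirement of the pair. The requirement of a single set is trivially feasible. Proposition 9 combines all of these into one isometry $V$.

Next we add the singletons one at a time. For a participant $i$, choose a finite group $\mathcal G$ of unitaries spanning $\mathcal M_{\{i\}}$, such as the product of the signed permutation groups of its matrix blocks. Replace $V$ by the coherent one-time pad
$$\psi\longmapsto|\mathcal G|^{-1/2}\sum_{g\in\mathcal G}|g\rangle\otimes Vg^{-1}\psi ,$$
and give the new system to $i$.

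We check Item 3 of Proposition 2. Each $h\in\mathcal G$ is represented by $|g\rangle\mapsto|hg\rangle$, so $\{i\}$ recovers its algebra. Let $S$ be a set treated earlier, and let $a\in\mathcal M_S$. If $i\notin S$, then $a$ commutes with $\mathcal G$, and its old representative still works. If $i\in S$, then $g^{-1}ag\in\mathcal M_S$, and $a$ is represented by $\sum_g|g\rangle\langle g|\otimes\widetilde{g^{-1}ag}$. □

**Proof** (Theorem 11) Necessity follows from Propositions 2 and 8. For Condition 1, note that $a\in\mathcal M_A$ equals $V^\dagger\tilde aV$ with $\tilde a$ acting inside $B$.

For sufficiency, let $\mathcal R$ consist of the pairs $(S,\mathcal M_S)$ with $S\subseteq\{0,\ldots,n\}$ and $\mathcal M_S\ne\mathbf CI$. If $\mathcal R$ is feasible, then discarding share $0$ realizes the pattern, by Eq. (2) and Proposition 2. Case (c) is now Lemma 13.

In the other cases, we divide $\mathcal R$ into feasible classes so that any two disjoint sets lie in the same class. Proposition 9 then completes the proof. Note that a set with algebra $L(H)$ meets every set in $\mathcal R$.

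In case (a), classify the sets by their algebras. Disjoint sets have commuting diagonal algebras, which must coincide. Each diagonal class is feasible by copying its basis to all participants. The class of $L(H)$ is feasible by Proposition 3.

In case (b), put $A$, $\overline A$, $A\cup\{0\}$ and $\overline A\cup\{0\}$ in one class, whenever they occur in $\mathcal R$. Each class is feasible by Lemma 13. There are two kinds of disjoint pairs.

- Let $A,B\subseteq\{1,\ldots,n\}$ be disjoint sets in $\mathcal R$. Then $A\subseteq\overline B$, and both $A$ and $\overline B$ are intermediate. So $A=\overline B$.
- Let $A$ and $\overline B\cup\{0\}$ be disjoint sets in $\mathcal R$. Then $A\subseteq B$, and both $A$ and $B$ are intermediate. So $A=B$.

In both situations, the two sets lie in the same class. □

## 5 Perfect non-local computation of algebraic isometries

A *perfect non-local implementation* of a unitary $U$ on $K_1\otimes K_2$ has the following form. Alice holds $K_1$, Bob holds $K_2$, and they share a fixed finite-dimensional state. They apply local channels, simultaneously send each other one finite-dimensional quantum message, and apply local channels again. Alice outputs $K_1$, Bob outputs $K_2$, and the resulting channel is exactly conjugation by $U$.

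**Theorem 14** *For a bipartite unitary $U$, the following are equivalent.*

1. *$U$ has a perfect non-local implementation.*
2. *$U$ has one whose shared state consists of finitely many EPR pairs and whose messages are classical.*
3. *$U=(u_1\otimes u_2)U_0(u_3\otimes u_4)$ for some unitaries $u_1,\ldots,u_4$ and some algebraic unitary $U_0$.*

**Example 15** The gate $\operatorname{diag}(1,1,1,e^{i\theta})$ has a perfect non-local implementation whenever $e^{i\theta}$ is algebraic. So the necessary condition of [12] is sufficient.

The proof of Theorem 14 is at the end of this section. Nothing in this section uses Proposition 9.

### 5.1 An identity for algebraic phases

We write $\oplus$ for concatenation of vectors.

**Lemma 16** *Let $\lambda$ be an algebraic number with $|\lambda|=1$. There are complex unit vectors $u,w$ and a real orthogonal matrix $D$ with entries in $\mathbf Z[1/\sqrt2]$ such that*
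$$D(\lambda u\oplus\lambda^{-3}w)=u\oplus w .\tag{3}$$

**Proof** For complex vectors, write $x\sim y$ if, after appending zeros, an orthogonal matrix over $\mathbf Z[1/\sqrt2]$ sends $x$ to $y$. This equivalence relation allows permutations of entries. It is compatible with concatenation and with multiplication by a common scalar.

Call $(u,w)$ *admissible* if $\lambda u\oplus\lambda^{-3}w\sim u\oplus w$. Admissible pairs can be scaled, and can be concatenated componentwise. For any vector $c$, the pair
$$(c\oplus\lambda c\oplus\lambda^2c,\ \lambda^3c)\tag{4}$$
is admissible by a permutation, and it satisfies $\|u\|^2=3\|w\|^2$.

It is therefore enough to find an admissible pair with $\|u\|<\|w\|$. We can then append a pair (4) to make the norms equal, normalize, and absorb the appended zeros into $w$.

Let $\omega_1,\ldots,\omega_e$ be a $\mathbf Q$-basis of $\mathbf F=\mathbf Q(\lambda)$. For a vector $x$ with entries in $\mathbf F$, let $t_k\in\mathbf Q^e$ be the coordinate column of its $k$th entry, and put
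$$G(x)=\sum_kt_kt_k^\top .$$
Let $C$ be the rational matrix of multiplication by $\lambda$. For a real symmetric matrix $G$, put $\nu(G)=\sum_{i,j}G_{ij}\omega_i\overline{\omega_j}$. Then
$$G(\lambda x)=CG(x)C^\top,\qquad \|x\|^2=\nu(G(x)).$$

*Step 1.* We claim that if $G(x)=G(y)$, then there are an integer $m\ge1$ and a complex vector $c$ with
$$x^{\oplus km}\oplus c\ \sim\ y^{\oplus km}\oplus c\qquad\text{for all }k\ge1.\tag{5}$$

The equivalence classes form a commutative monoid under $\oplus$. Tensor its Grothendieck group with $\mathbf Q$, and let $q(a)$ be the image of the one-entry vector $(a)$. Hadamard matrices give
$$(a+b,\ a-b)\sim(\sqrt2a,\ \sqrt2b)\sim(a,a,b,b).$$
Hence $q$ satisfies the parallelogram law $q(a+b)+q(a-b)=2q(a)+2q(b)$.

Following Jordan and von Neumann [16], put $\beta(a,b)=(q(a+b)-q(a-b))/4$. This function is symmetric, is odd in each argument, and satisfies $\beta(a,a)=q(a)$. The parallelogram law gives
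$$\beta(a+a',b)+\beta(a-a',b)=2\beta(a,b).$$
Exchanging $a$ and $a'$ and adding the two equations shows that $\beta$ is additive in each argument. So it is $\mathbf Q$-bilinear.

The image of $x$ is therefore $\sum_{i,j}G(x)_{ij}\beta(\omega_i,\omega_j)$, and it equals the image of $y$. By the definition of the Grothendieck group, $x^{\oplus m}\oplus c\sim y^{\oplus m}\oplus c$ for some $m$ and $c$. Using this relation $k$ times with the same $c$ gives Eq. (5).

*Step 2.* We claim that there are rational positive definite matrices $G_1,G_2$ with
$$CG_1C^\top+C^{-3}G_2(C^{-3})^\top=G_1+G_2,\qquad \nu(G_1)<\nu(G_2).\tag{6}$$

The space $\mathbf R^e=\mathbf F\otimes_{\mathbf Q}\mathbf R$ is a direct sum of copies of $\mathbf R$ and $\mathbf C$. They are indexed by the embeddings $\sigma:\mathbf F\to\mathbf C$ up to complex conjugation, and $C$ acts on the summand $\sigma$ as multiplication by $\sigma(\lambda)$.

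For a real summand, put $\Pi_\sigma=bb^\top$, where $b\in\mathbf R^e$ represents its element $1$. For a complex summand, put $\Pi_\sigma=bb^\top+b'b'^\top$, where $b,b'$ represent its elements $1,i$. Then
$$C\Pi_\sigma C^\top=r_\sigma\Pi_\sigma,\qquad r_\sigma=|\sigma(\lambda)|^2 .$$
Let $\sigma_0$ be the given inclusion $\mathbf F\subset\mathbf C$. We have $r_{\sigma_0}=1$ and $\nu(\Pi_{\sigma_0})>0$, while $\nu(\Pi_\sigma)=0$ for every other summand.

Choose positive numbers $s_\sigma$ with
$$r_\sigma-1=s_\sigma(1-r_\sigma^{-3}).$$
This is possible for $r_\sigma\ne1$, because $r_\sigma-1$ and $1-r_\sigma^{-3}$ have the same sign. For $r_\sigma=1$, take $s_\sigma=2$. Then $G_1=\sum_\sigma\Pi_\sigma$ and $G_2=\sum_\sigma s_\sigma\Pi_\sigma$ are real positive definite solutions of Eq. (6).

The equality in Eq. (6) is linear with rational coefficients, so its rational solutions are dense among its real solutions. The remaining conditions are open. This proves the claim.

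*Step 3.* A rational positive definite matrix is a finite sum of matrices $tt^\top$ with rational $t$. To see this, diagonalize it by a rational congruence, and write each positive rational $a/b$ as the sum of $ab$ copies of $1/b^2$. Hence $G_1=G(u_0)$ and $G_2=G(w_0)$ for some vectors $u_0,w_0$ over $\mathbf F$, and $\|u_0\|<\|w_0\|$.

By Eq. (6), Step 1 applies to $x=\lambda u_0\oplus\lambda^{-3}w_0$ and $y=u_0\oplus w_0$. With the resulting $m$ and $c$, put
$$u=u_0^{\oplus km}\oplus c\oplus\lambda c\oplus\lambda^2c,\qquad w=w_0^{\oplus km}\oplus\lambda^3c .$$
Up to a permutation, $\lambda u\oplus\lambda^{-3}w$ equals $x^{\oplus km}\oplus c\oplus\lambda c\oplus\lambda^2c\oplus\lambda^3c$. So $(u,w)$ is admissible by Eq. (5). For large $k$, we have $\|u\|<\|w\|$. □

**Remark 17** Producing a phase from an eigenvector of a matrix over a smaller ring is the idea of catalytic embeddings [17]. That idea alone does not suffice here. Eigenvalues of unitary matrices over $\mathbf Z[1/\sqrt2,i]$ are integral over $\mathbf Z[1/2]$, and all their Galois conjugates have modulus one. Lemma 16 has neither restriction. The equality $\|u\|=\|w\|$ will let Bob choose between the phases $\lambda$ and $\lambda^{-1}$ without changing Alice's reduced state.

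### 5.2 Two parties

A *register* consists of finitely many qubits. We ignore the phases of Pauli operators.

In a *silent protocol*, the parties share finitely many EPR pairs and do not communicate. Each party applies a local instrument with finitely many outcomes and one Kraus operator per outcome. Its outcome is called its *record*. A sequence of local operations, each depending on that party's earlier outcomes, counts as one instrument.

To *teleport* means to perform only the Bell measurements. The receiver then holds the state up to a Pauli operator known to the sender.

**Definition 18** Let a silent protocol have input $\psi$, and let $U$ be an isometry into a register. A party *holds $U\psi$ in masked form* if it has finitely many registers, called *slots*, with the following property. For every tuple $r$ of records, the unnormalized final state is
$$\bigl(P(r)U\psi\bigr)_{s(r)}\otimes\xi_r .\tag{7}$$
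Here $s(r)$ is a slot, $P(r)$ is a Pauli operator, and $\xi_r$ is a vector on all remaining systems. None of the three depends on $\psi$.

An isometry $U$ between registers is *good* if some silent protocol does the following. Alice receives $P\psi$, where $P$ is an arbitrary Pauli operator, and Bob receives $P$ as part of his record. At the end, Alice holds $U\psi$ in masked form.

Equation (7) is linear in $\psi$, so it remains valid when the input is entangled with another system.

The next lemma uses Vaidman's labelled teleportation channels [8]. The one after it is a version of Speelman's result on Clifford+$T$ circuits [11], and rests on gate teleportation [18]. We include their proofs because we need the form (7).

**Lemma 19** *A state held in masked form by one party can be moved silently to the other party, again in masked form. A composition of good isometries is good.*

**Proof** Suppose that Alice holds $\varphi$ in masked form. Let her record be $\alpha$ and Bob's be $\beta$. Provide a block of EPR pairs for each pair $(s,\alpha')$ of a slot and a possible record of Alice.

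Alice teleports each slot $s$ through the block $(s,\alpha)$ and obtains a Pauli operator $Q_s$. Bob applies $P(\alpha',\beta)^{-1}$ to his half of every block $(s,\alpha')$. His halves are the new slots. The slot $(s,\alpha)$ with $s=s(\alpha,\beta)$ contains $Q_s\varphi$, up to a scalar. This proves the first claim. In addition, for each new slot the sender knows the mask that applies if that slot is the right one.

Now let $U_1,U_2$ be good. Run the protocol for $U_1$, then move the result to Bob and back to Alice. Bob now knows a candidate mask for each of her slots. Run the protocol for $U_2$ on every slot, with fresh EPR pairs and that candidate mask. The runs on wrong slots act only on the factor $\xi_r$ and on their own EPR pairs. So Alice holds $U_2U_1\psi$ in masked form. □

**Lemma 20** *Every unitary on a register with entries in $\mathbf Z[1/\sqrt2,i]$ is good.*

**Proof** By Giles and Selinger [19], such a unitary is a circuit of Clifford gates and gates $T=\operatorname{diag}(1,e^{i\pi/4})$, with one ancilla that starts and ends in $|0\rangle$. Alice can append the ancilla, and at the end it becomes part of $\xi_r$. By Lemma 19, it suffices to treat one gate, regarded as an operator on the whole register.

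Alice applies a Clifford gate directly, since it maps Pauli operators to Pauli operators. For $T$, she forms $TP\psi=WT\psi$, where $W=TPT^\dagger$ is a Clifford operator known to Bob. She teleports the whole register to Bob with outcome $Q$, and he applies $W^\dagger$. He then holds $(W^\dagger QW)T\psi$, which is in masked form. Lemma 19 moves it back to Alice. □

**Lemma 21** *Let $\lambda$ be algebraic with $|\lambda|=1$. The gate $R_\lambda=\operatorname{diag}(1,\lambda)$, acting on one qubit of a register, is good.*

**Proof** Take $u,w,D$ from Lemma 16. In a sufficiently large register $F$, place $u$ and $w$ on disjoint sets of coordinates. This gives orthonormal vectors $\hat u,\hat w$. Put
$$v_0=\frac{|0\rangle\hat u+|1\rangle\hat w}{\sqrt2},\qquad \Lambda=\operatorname{diag}(\lambda^2,\lambda^{-2})\otimes I_F .$$
Let $D_0$ act as $D$ on the coordinates assigned to $|0\rangle\hat u$ and $|1\rangle\hat w$, and as the identity elsewhere. Equation (3) gives $D_0\Lambda v_0=\lambda v_0$.

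Let $\sigma_x$ flip the first qubit. Put $v_1=\sigma_x\overline{v_0}$ and $D_1=\sigma_xD_0\sigma_x$, where the bar denotes complex conjugation. Since $D_0$ is real and $\sigma_x\Lambda\sigma_x=\overline\Lambda$, we have
$$D_a\Lambda v_a=\lambda^{1-2a}v_a\qquad(a=0,1).\tag{8}$$
The first qubit of each $v_a$ is maximally mixed. So Bob can turn one EPR pair into either $v_0$ or $v_1$ by an isometry on his half.

Let Alice hold $P\psi$. Put $a=1$ if $P$ flips the target qubit in the computational basis, and $a=0$ otherwise. The protocol is as follows.

1. Bob turns an EPR pair into $v_a$. He teleports $F$ and an extra qubit $|a\rangle$ to Alice, obtaining a Pauli operator $Q$.
2. Controlled on the target qubit being $1$, Alice applies $\operatorname{diag}(\lambda^2,\lambda^{-2})$ to her half of that EPR pair. This operation commutes with $Q$, which acts on other qubits.
3. Let $\widehat D$ apply $D_b$ when the target qubit is $1$ and the extra qubit is $b$, and do nothing when the target qubit is $0$. It is good by Lemma 20. The parties run its protocol on Alice's whole enlarged register, with $Q$ as the input mask.

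By Eq. (8), Alice now holds the state
$$R_\lambda^{\,1-2a}P\psi\otimes v_a\otimes|a\rangle$$
in masked form. We have $R_\lambda^{\,1-2a}P=\lambda^{-a}PR_\lambda$. Absorb $P$ into the final mask, and absorb the scalar and the masked ancillas into $\xi_r$. Then Alice holds $R_\lambda\psi$ in masked form. □

### 5.3 Any number of parties

**Theorem 22** *Let party $i$ hold a register $X_i$ for $i=1,\ldots,m$, and let $U$ be an algebraic isometry from $X_1\otimes\cdots\otimes X_m$ to a register. There is a silent protocol after which party $1$ holds $U\psi$ in masked form.*

**Proof** The case $m=1$ is trivial. Let $m=2$. After appending qubits in the state $|0\rangle$, extend $U$ to an algebraic unitary. Up to a global phase, every unitary on a register is a circuit of CNOT gates, Hadamard gates and gates $R_\lambda$ with $|\lambda|=1$ [20]. Fix the shape of such a circuit. By the transfer principle, its phases can be chosen algebraic.

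Thus $U$ is good by Lemmas 19–21. Bob teleports his input to Alice, and they run the protocol for $U$. All of Alice's operations in this protocol have algebraic entries.

For $m>2$, use induction. Take the two-party protocol in which Alice holds $X_1,\ldots,X_{m-1}$ and Bob holds $X_m$. Let $M_\alpha$ be Alice's Kraus operators. Then
$$J=\sum_\alpha|\alpha\rangle\otimes M_\alpha$$
is an algebraic isometry between registers. Give Alice's EPR halves to party $1$, and let party $m$ act as Bob. By induction, the first $m-1$ parties can apply $J$ so that party $1$ holds its output in masked form.

In every slot, party $1$ measures the register of $\alpha$ in the computational basis. In the right slot, the outcome and the Pauli mask together determine $\alpha$. The rest of that slot, jointly with Bob's system, is the final state of the two-party protocol for this $\alpha$, up to a Pauli operator determined by the records. Taking the inner slots of all outer slots as the new slots, we obtain Eq. (7). □

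**Proof** (Theorem 14) Assume Item 3. Local unitaries can be applied before and after the protocol, so we may assume $U=U_0$. Embed $K_1,K_2$ in registers, extend $U$ by the identity, and apply Theorem 22. Alice then teleports Bob's part of every slot to him. The parties exchange their records. Each selects the right slot and removes its part of the Pauli mask. This gives Item 2, which implies Item 1.

Assume Item 1. Make the two initial local channels isometric, with each party keeping its environment. The state just before the exchange defines a scheme with four shares. In order, they are Alice's kept system, her message, Bob's message, and his kept system.

Put $\mathcal M=L(K_1)\otimes I$. The sets $\{1,2\}$ and $\{3,4\}$ recover $\mathcal M$ and $\mathcal M'$ by undoing the local isometries. The sets $\{1,3\}$ and $\{2,4\}$ recover $U^\dagger\mathcal MU$ and its commutant by finishing the protocol. By Propositions 2 and 8, there is a unitary $g$ such that $g\mathcal Mg^\dagger$ and $gU^\dagger\mathcal MUg^\dagger$ are algebraic.

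By the transfer principle, these two algebras equal $g_1\mathcal Mg_1^\dagger$ and $g_2\mathcal Mg_2^\dagger$ for algebraic unitaries $g_1,g_2$. The unitaries $\ell_1=g_1^\dagger g$ and $\ell_2=g_2^\dagger gU^\dagger$ normalize $\mathcal M$, so each is a tensor product of local unitaries. Finally, $U=\ell_2^\dagger(g_2^\dagger g_1)\ell_1$, which is Item 3. □

## 6 Translation to secret sharing

**Proof** (Proposition 9) Choose isometries
$$V_1:H\to X_1\otimes\cdots\otimes X_n,\qquad V_2:H\to Y_1\otimes\cdots\otimes Y_n$$
that meet $\mathcal R_1$ and $\mathcal R_2$, respectively. By enlarging shares, we may assume that they are registers and that $\dim\bigotimes_jY_j\ge\dim\bigotimes_iX_i$.

Item 2 of Proposition 2 expresses each requirement by polynomial equations with algebraic coefficients. So $V_1$ and $V_2$ can be chosen algebraic. There is an isometry $U$ with $UV_1=V_2$, and the transfer principle lets us choose it algebraic as well.

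Take the silent protocol of Theorem 22 for $U$, and let $M^{(i)}_{r_i}$ be the Kraus operators of party $i$. The dealer prepares $V_1\psi$ and all the EPR pairs. For each $i$, the dealer applies the isometry
$$J_i=\sum_{r_i}|r_i\rangle^{\otimes n}\otimes M^{(i)}_{r_i}.$$
Divide the output of $J_i$ into systems $Z_{i1},\ldots,Z_{in}$ as follows.

- Each $Z_{ij}$ contains one copy of $r_i$.
- Each $Z_{1j}$ also contains the part $Y_j$ of every slot.
- Everything else produced by $J_i$ belongs to $Z_{i1}$.

From row $i$ of this array, one can undo $J_i$ and obtain $X_i$. Hence, for $(A,\mathcal M)\in\mathcal R_1$, the rows indexed by $A$ suffice to recover $\mathcal M$.

From column $j$, one can read all records, select the right slot, and remove the mask from $Y_j$. By Eq. (7) and $UV_1=V_2$, the columns indexed by a set $B$ yield exactly the shares of $B$ in the scheme $V_2$. Hence they suffice to recover $\mathcal M$ whenever $(B,\mathcal M)\in\mathcal R_2$.

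It remains to distribute the array. The system $Z_{ij}$ is needed by the sets of $\mathcal R_1$ that contain $i$, and by the sets of $\mathcal R_2$ that contain $j$. These sets intersect pairwise: two of the first kind share $i$, two of the second kind share $j$, and sets of different kinds meet by assumption.

Share each $Z_{ij}$ among the $n$ participants by Proposition 3, so that all these sets can reconstruct it. Every set in $\mathcal R_1\cup\mathcal R_2$ can then reconstruct its rows or columns, and so recovers its algebra. □

## 7 Conclusion

In this paper, we characterized the families of classically qualified sets that can be demanded of one finite-dimensional scheme in several bases. Besides an intersection condition, the only restriction is arithmetic. The same construction determined the bipartite unitaries that have perfect non-local implementations, and showed that EPR pairs and classical messages suffice for all of them.

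Two questions are left open. We have not proved that the three conditions of Theorem 11 are sufficient for $n\ge4$ outside cases (a) and (b). Also, the repeated use of Lemma 19 makes our shares very large, and we do not know how the optimal size depends on the degrees and heights of the algebraic numbers involved.

## References

1. Shamir, A.: How to share a secret. Commun. ACM **22**, 612–613 (1979)
2. Cleve, R., Gottesman, D., Lo, H.-K.: How to share a quantum secret. Phys. Rev. Lett. **83**, 648–651 (1999)
3. Ogawa, T., Sasaki, A., Iwamoto, M., Yamamoto, H.: Quantum secret sharing schemes and reversibility of quantum operations. Phys. Rev. A **72**, 032318 (2005)
4. Gottesman, D.: Theory of quantum secret sharing. Phys. Rev. A **61**, 042311 (2000)
5. Smith, A.D.: Quantum secret sharing for general access structures. arXiv:quant-ph/0001087 (2000)
6. Gheorghiu, V.: Generalized semiquantum secret-sharing schemes. Phys. Rev. A **85**, 052309 (2012)
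7. Matsumoto, R.: Classical access structures of ramp secret sharing based on quantum stabilizer codes. Quantum Inf. Process. **19**, 9 (2020)
8. Vaidman, L.: Instantaneous measurement of nonlocal variables. Phys. Rev. Lett. **90**, 010402 (2003)
9. Buhrman, H., Chandran, N., Fehr, S., Gelles, R., Goyal, V., Ostrovsky, R., Schaffner, C.: Position-based quantum cryptography: impossibility and constructions. SIAM J. Comput. **43**, 150–178 (2014)
10. Beigi, S., König, R.: Simplified instantaneous non-local quantum computation with applications to position-based cryptography. New J. Phys. **13**, 093036 (2011)
11. Speelman, F.: Instantaneous non-local computation of low T-depth quantum circuits. In: Proc. TQC 2016, LIPIcs **61**, article 9 (2016)
12. Folkertsma, M., Grinko, D., Muuss, G., Speelman, F.: Perfect non-local quantum computation is impossible. arXiv:2609.40228 (2026)
13. Bény, C., Kempf, A., Kribs, D.W.: Quantum error correction of observables. Phys. Rev. A **76**, 042303 (2007)
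14. Harlow, D.: The Ryu–Takayanagi formula from quantum error correction. Commun. Math. Phys. **354**, 865–912 (2017)
15. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
16. Jordan, P., von Neumann, J.: On inner products in linear, metric spaces. Ann. Math. **36**, 719–723 (1935)
17. Amy, M., Crawford, M., Glaudell, A.N., Macasieb, M.L., Mendelson, S.S., Ross, N.J.: Catalytic embeddings of quantum circuits. arXiv:2305.07720 (2023)
18. Gottesman, D., Chuang, I.L.: Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. Nature **402**, 390–393 (1999)
19. Giles, B., Selinger, P.: Exact synthesis of multiqubit Clifford+T circuits. Phys. Rev. A **87**, 032332 (2013)
20. Barenco, A., et al.: Elementary gates for quantum computation. Phys. Rev. A **52**, 3457–3467 (1995)
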